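# LEXICOGRAPHIC POWERS OF GEARED GRAPHS AND THE LIMITS OF $\mathcal G$-PERFECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedron $\mathcal GSTAB(G)$ of Galluccio, Gentile and Ventura is given by the *facet defining* rank, 5-wheel, geared and g-lifted inequalities and their sequential liftings. We show that it can exceed the stable set polytope of an $n$-node graph by a factor $0.9\,n^{0.009}$. The examples are the lexicographic powers of a nine-node geared graph which is itself claw-free and $\mathcal G$-perfect. In contrast, the system of all rank inequalities, facet defining or not, is always within a factor $1+\ln n$.

Further facets with small coefficients do not remove the phenomenon. For every $C$ there are $\varepsilon>0$ and infinitely many graphs for which all the facets with integer coefficients at most $n^C$ leave a factor $n^\varepsilon$. Finally, on graphs with no induced $K_{1,r+1}$, $r\ge2$, the worst factor for $\mathcal GSTAB(G)$ lies between $r-1$ and $2^{r+1}$.

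*Key words:* stable set polytope, gear composition, rank facets, lexicographic product, integrality gap.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and nonnegative node weights $w$. The largest weight $\alpha(G,w)$ of a stable set is the maximum of $w^Tx$ over the *stable set polytope* $STAB(G)$, whose vertices are the incidence vectors of the stable sets. A manageable description of this polytope is not expected in general. So one usually selects a family $\mathcal L$ of inequalities, proves that they define facets, and studies the relaxation $\mathcal LSTAB(G)$ that they determine together with nonnegativity. The graphs for which the relaxation is exact are called *$\mathcal L$-perfect* [11].

Galluccio, Gentile and Ventura [7, 8] introduced the *gear composition* and a family $\mathcal G$ of facet defining inequalities built on it. The family starts from rank and 5-wheel inequalities, and it is closed under sequential lifting and under the operations induced by the gear. They proved that a gear composition of $H$ along an edge $e$ is $\mathcal G$-perfect whenever $H$ and its subdivision $H^e$ are. Later they obtained a description of this kind for the claw-free graphs that are not quasi-line, have stability number at least four and admit no 1-join [9].

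Here we ask whether these results extend to all graphs at least approximately. In the spirit of Goemans [10], we measure a relaxation $P\supseteq STAB(G)$ by the ratio

$$\rho(P)=\max_{w\ge 0,\ w\ne0}\ \frac{\max\{w^Tx: x\in P\}}{\alpha(G,w)},$$

and we write $\rho_{\mathcal G}(G)$ for the ratio of $\mathcal GSTAB(G)$.

There is a reason to expect a small ratio: the relaxation given by *all* rank inequalities has ratio at most $1+\ln n$. This relaxation was studied computationally by Coniglio and Gualandi [3]. Lower bounds for it come from the comparison of the fractional chromatic number with the Hall ratio. Blumenthal et al. [1] and Dvořák, Ossona de Mendez and Wu [5] showed that the ratio is unbounded, and Steiner [13] showed that it can be $(\log n)^{1-o(1)}$. No lower bound that applies to all rank inequalities can be more than logarithmic.

However, $\mathcal G$ retains a rank inequality only when it defines a facet for its supporting graph. We show that this customary restriction turns the logarithm into a power of $n$. We know of no earlier superlogarithmic lower bound, even for rank facets alone.

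The reason is arithmetic. The proper geared inequality may have coefficients 2 and an odd right-hand side. In a lexicographic power, normalized coefficients are multiplied from one level to the next. If the product is to be the reciprocal of an integer, each factor 2 in a numerator has to be cancelled by using a weaker facet at another level. The decomposition of facets behind this argument is due to Chvátal [2] and Cunningham [4]. Joins and iterated substitutions were used, with different arguments, in [1].

In Section 2 we describe the facets of lexicographic powers. In Section 3 we prove the polynomial lower bound for $\rho_{\mathcal G}$. In Section 4 we treat all facets with polynomially bounded coefficients. The graphs in these two sections contain large induced stars, and Section 5 shows that this is unavoidable for $\rho_{\mathcal G}$. Our exponents are small, and we do not determine the best ones.

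For $S\subseteq V$ we put $w(S)=\sum_{v\in S}w_v$. We abbreviate $\alpha(G[S],w)$ to $\alpha(S,w)$, and to $\alpha(S)$ for unit weights. The *rank inequality* of $S$ is $x(S)\le\alpha(S)$. A *5-wheel* $(h:C)$ is a 5-hole $C$ with a *hub* $h$ adjacent to all its nodes, and its inequality is $x(C)+2x_h\le2$.

We write $(\pi,\pi_0)$ for $\pi^Tx\le\pi_0$. A *root* is a stable set $I$ with $\pi(I)=\pi_0$. Nonnegativity constraints are part of every relaxation and are not counted among the facets, so facets have $\pi\ge0$ and $\pi_0>0$. A valid inequality with $\pi_0>0$ is facet defining if and only if $\varphi=0$ is the only vector with $\varphi(I)=0$ for all roots $I$. It is then also facet defining for the subgraph induced by its support, and we say that this subgraph *supports* it. A graph that supports a facet is connected, and each of its nodes lies in a root. If it is perfect, then it is a clique [2].

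*Sequential lifting* [12] extends a facet $(\pi,\pi_0)$ of $STAB(G-v)$ to a facet of $STAB(G)$ by setting $\pi_v=\pi_0-\alpha(V\setminus N[v],\pi)$, where $N[v]=N(v)\cup\{v\}$. For a prime $p$ and a positive rational $\xi$, we denote by $\nu_p(\xi)$ the exponent of $p$ in $\xi$.

## 2. Modules and lexicographic powers

We first record the benchmark for our lower bounds. It is a version of the logarithmic bound observed in [5].

**Proposition 2.1.** *The relaxation given by all rank inequalities has ratio at most $1+\ln\alpha(G)$.*

*Proof.* Let $x$ belong to the relaxation and put $V_\tau=\{v:w_v\ge\tau\}$. If $\alpha(V_\tau)\ge j$, then $\tau\le\alpha(G,w)/j$. Hence

$$w^Tx=\int_0^\infty x(V_\tau)\,d\tau\le\int_0^\infty\alpha(V_\tau)\,d\tau\le\alpha(G,w)\sum_{j=1}^{\alpha(G)}\frac1j.\qquad∎$$

A *module* is a nonempty set $M$ of nodes such that each node outside $M$ is adjacent to all of $M$ or to none of it. The whole node set is a module. The next lemma belongs to the theory of substitution [2, 4]; we include its short proof.

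**Lemma 2.2.** *Let $F$ support the facet $(\pi,\pi_0)$, let $M$ be a module of $F$, and let $\mu=\alpha(M,\pi)$. Then:*

*i) every root $I$ that meets $M$ has $\pi(I\cap M)=\mu$;*

*ii) $F[M]$ supports the facet $(\pi_M,\mu)$;*

*iii) shrinking $M$ to one node with coefficient $\mu$ gives a facet for the shrunk graph.*

*Proof.* If a stable set $I$ meets $M$, then $(I\setminus M)\cup J$ is stable for every stable $J\subseteq M$. This gives i), and the inequalities in ii) and iii) are clearly valid.

Suppose that $\varphi\in\mathbb R^M$ vanishes on the roots of $(\pi_M,\mu)$. By i), its extension by zeros vanishes on the roots of $(\pi,\pi_0)$, so $\varphi=0$.

Suppose that $\psi$ vanishes on the roots of the shrunk inequality, and let $\psi_*$ be its value at the new node. The vector equal to $\psi$ outside $M$ and to $\psi_*\pi/\mu$ on $M$ vanishes on the roots of $(\pi,\pi_0)$, again by i). So $\psi=0$. ∎

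In particular, a module of $F$ that is not a clique induces an imperfect graph.

**Definition 2.3.** *A nonzero vector $f\in\mathbb Q_+^{V}$ is a* facet vector *of $G$ if $f^Tx\le1$ is facet defining for the subgraph induced by the support of $f$. The finite set of facet vectors is denoted by $\mathcal F(G)$.*

Every facet of $STAB(G)$, divided by its right-hand side, gives a facet vector. Conversely, by sequential lifting, every facet vector arises from such a normalized facet by setting some entries to zero.

Let $R$ be a graph with $m$ nodes. The *lexicographic power* $R^k$ has as nodes the $n=m^k$ words $z=z_1\cdots z_k$ over $V_R$. Two words are adjacent if, at the first position where they differ, their letters are adjacent in $R$. We write $z|i$ for the prefix of length $i$. The set $V_\sigma$ of the words with prefix $\sigma$ is a module.

For $y\in\mathbb R^{V_R}$, put $y^{\otimes k}_z=y_{z_1}\cdots y_{z_k}$. The first letters of a stable set of $R^k$ form a stable set of $R$. Hence, by induction on $k$,

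$$\alpha(R^k,g^{\otimes k})\le1\qquad\text{for every }g\in\mathcal F(R).\tag{1}$$

**Lemma 2.4.** *Let $f\in\mathcal F(R^k)$ have support $S$. For each word $\sigma$ of length less than $k$ with $S\cap V_\sigma\neq\emptyset$, there is a vector $f^\sigma\in\mathcal F(R)$ with support $\{v:S\cap V_{\sigma v}\ne\emptyset\}$, such that*

$$f_z=\prod_{i=1}^k f^{\,z|(i-1)}_{z_i}\qquad\text{for all } z\in S.\tag{2}$$

*Moreover, let numbers $\omega(b,v)\ge0$ be given for $b\in\mathcal F(R)$ and $v$ in the support of $b$. If $\sum_v\omega(b,v)\le\eta$ for every $b$, then*

$$\sum_{z\in S}\ \prod_{i=1}^k\omega\big(f^{\,z|(i-1)},z_i\big)\le\eta^k.\tag{3}$$

*Proof.* Put $\mu(\sigma)=\alpha(V_\sigma,f)$ and $f^\sigma_v=\mu(\sigma v)/\mu(\sigma)$. Apply Lemma 2.2 ii) to the module $S\cap V_\sigma$ of $R^k[S]$, and then apply iii) to each nonempty $S\cap V_{\sigma v}$. This shows that $f^\sigma\in\mathcal F(R)$.

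The product in (2) telescopes, since $\mu$ equals 1 on the empty word and $f_z$ on $z$. Inequality (3) follows by summing over $z_k$, then over $z_{k-1}$, and so on. ∎

We shall choose points by means of the following fact.

**Observation 1.** *Let $g^Tx\le1$ be a facet of $STAB(R)$, and let $y$ be the average of the incidence vectors of its roots. Then $y$ is positive, $g^Ty=1$, and $b^Ty<1$ for every $b\in\mathcal F(R)\setminus\{g\}$.*

Indeed, $b^Ty=1$ would force $b-g$ to vanish on all the roots.

## 3. A polynomial lower bound for $\mathcal GSTAB(G)$

We recall the definitions of [8]. The *gear* $B$ is the union of the 5-wheels $(h_1:a,d_1,b_1,c,h_2)$ and $(h_2:a,d_2,b_2,c,h_1)$. Let $e=v_1v_2$ be an edge of a graph $H$ such that both sets $K_i=N(v_i)\setminus\{v_1,v_2\}$ are nonempty cliques. The *geared graph* $(H,B,e)$ arises by deleting $v_1,v_2$, adding $B$, and joining $b_i$ and $d_i$ to $K_i$ for $i=1,2$. The graph $H^e$ arises from $H$ by subdividing $e$ with a node $t$.

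A *gear step* takes an inequality for $H$ (other than $x_{v_1}+x_{v_2}\le1$) or for $H^e$. Its coefficients on $v_1,v_2$, and on $t$ if present, must have a common value $\lambda>0$. The step keeps the other coefficients, puts 0 on a set $A\subseteq V_B$, and puts $\lambda$ on $V_B\setminus A$, with the exception shown in the table.

| From | Name | $A$ | Increase of $\pi_0$ |
|---|---|---|---|
| $H$ | proper geared (the hubs get $2\lambda$) | $\emptyset$ | $2\lambda$ |
| $H$ | geared | $\{a,c\}$, $\{a,d_i\}$ or $\{b_i,c\}$ | $\lambda$ |
| $H^e$ | proper g-lifted | $\emptyset$ | $\lambda$ |
| $H^e$ | g-lifted | $V_B\setminus\{d_1,a,d_2\}$ or $V_B\setminus\{b_1,c,b_2\}$ | $0$ |

The family $\mathcal G$ [8, Definition 4.2] consists of the inequalities obtained from a rank facet or a 5-wheel inequality by a sequence of sequential liftings and gear steps. Every inequality in the sequence is facet defining for its graph.

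The main theorem of this section is the following.

**Theorem 3.1.** *Suppose that $STAB(R)$ has a facet with integer coefficients, and that some prime $p$ divides one of its nonzero coefficients but not its right-hand side. Then there are $\kappa,\varepsilon>0$ such that*

$$\rho_{\mathcal G}(R^k)\ge\kappa\,n^\varepsilon\qquad\text{for all }k\ge1,\text{ where }n=|V_R|^k.$$

Subsection 3.1 establishes the property of $\mathcal G$ that we need. Subsection 3.2 combines it with Lemma 2.4 to prove the theorem. Subsection 3.3 applies the argument to a geared graph.

### 3.1. Modules of the inequalities in $\mathcal G$

**Lemma 3.2.** *Let $(\pi,\pi_0)\in\mathcal G$, scaled as its derivation produces it, and let $F$ be its supporting graph. Then:*

*i) $\pi$ and $\pi_0$ are integral, and some node has coefficient 1;*

*ii) every non-clique module of $F$ contains a node with coefficient 1;*

*iii) if $M$ and $M'$ are disjoint non-clique modules of $F$, then $\alpha(M,\pi)=\alpha(M)$.*

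*Proof.* We use induction on the derivation. The statements are clear for rank facets. They hold for the 5-wheel, in which a non-clique module has at least five nodes. Otherwise, let $F_0$ be the supporting graph before the last step.

*Case 1. The last step lifts a node $v$.*

Statement i) is preserved. We may assume $\pi_v>0$, so that $F_0=F-v$. Let $M$ be a non-clique module of $F$. Then $M_0=M\setminus\{v\}$ is a module of $F_0$.

Suppose that $M_0$ is a clique. Then $v\in M$, and $v$ has a non-neighbour $z\in M_0$. Take a root $I$ in $F_0$ that contains $z$. We have $I\cap M=\{z\}$, and $I\setminus M$ has no neighbour in $M$. So $I\cup\{v\}$ is stable and violates $(\pi,\pi_0)$, a contradiction. Thus $M_0$ is not a clique, and ii) follows by induction.

Some root in $F_0$ meets $M_0$, and it is also a root in $F$. By Lemma 2.2 i), $\alpha(M,\pi)=\alpha(M_0,\pi)$. In the situation of iii), the set $M'\setminus\{v\}$ is also a non-clique module of $F_0$. So induction gives

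$$\alpha(M)\le\alpha(M,\pi)=\alpha(M_0,\pi)=\alpha(M_0)\le\alpha(M).$$

*Case 2. The last step is a gear step.*

Put $X=V_B\setminus A$. In every row of the table, $X$ induces a connected graph and meets each of $\{b_1,d_1\}$, $\{b_2,d_2\}$ and $\{a,c,h_1,h_2\}$. Statement i) is preserved: if a removed node had coefficient 1, then $\lambda=1$.

We claim that a non-clique module $M$ that meets $X$ is the whole of $F$. Suppose that a node $z\in X\setminus M$ has a neighbour in $M$, so that $M\subseteq N(z)$. Recall that $F[M]$ is imperfect. The neighbourhoods of $a$ and $c$ are paths, and those of $b_i$ and $d_i$ are cliques with a pendant path. All of these are perfect. So $z$ is a hub $h_i$, and $M$ is the 5-hole $N(h_i)$.

Then $a,c\in X$, which implies $A=\emptyset$. But now $d_{3-i}$ is a node of $F$ outside $M$ that is adjacent to $a$ and not to $c$, a contradiction.

Since $X$ is connected, it follows that $X\subseteq M$. Some node of $X$ has no neighbour outside $V_B$, so no node outside $M$ is adjacent to $M$. As $F$ is connected, the claim follows.

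Every non-clique module other than $V_F$ therefore avoids $X$. It is then a module of $F_0$, with the same induced subgraph and the same coefficients. Statements ii) and iii) follow by induction, together with i) when $M=V_F$. ∎

### 3.2. Counting the factors $p$

Let $g$ be the facet of Theorem 3.1 divided by its right-hand side, and write $\nu=\nu_p$. Then $\nu(g_v)\ge0$ on the support of $g$, with at least one strict inequality. Let $L\ge1$ be an upper bound on $|\nu(b_v)|$ over all nonzero entries of all $b\in\mathcal F(R)$.

**Lemma 3.3.** *Let $y\in\mathbb R_+^{V_R}$, $\theta\ge1$ and $\eta>0$ satisfy*

$$\sum_{v:\,g_v>0}g_vy_v\,\theta^{-\nu(g_v)/L}\le\eta\qquad\text{and}\qquad\theta\,b^Ty\le\eta\ \text{ for all }b\in\mathcal F(R)\setminus\{g\}.\tag{4}$$

*Then $\rho_{\mathcal G}(R^k)\ge\theta^{-2}(g^Ty/\eta)^k$.*

*Proof.* Let $(\pi,\pi_0)\in\mathcal G$ be an inequality for $R^k$ with support $S$, and factor $f=\pi/\pi_0$ as in (2). For $z\in S$, call position $i$ *special* if $f^{\,z|(i-1)}=g$. Let $q(z)$ be the number of nonspecial positions, and let $s(z)$ be the sum of $\nu(g_{z_i})$ over the special ones. We claim that

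$$s(z)\le L\,(q(z)+2).\tag{5}$$

If $S\cap V_\sigma$ is a clique, then $f^\sigma$ is the incidence vector of a clique, and so it differs from $g$. In particular, (5) holds if $S$ is a clique.

Otherwise, let $j$ be the largest index such that $S\cap V_{z|j}$ is not a clique. Then $0\le j\le k-1$, and the positions $j+2,\dots,k$ are nonspecial. Let $q_0$ and $s_0$ be the contributions of the first $j$ positions to $q(z)$ and $s(z)$. We have

$$q(z)\ge q_0+k-j-1,\qquad s(z)\le s_0+L.\tag{6}$$

By Lemma 3.2 ii), the module $S\cap V_{z|j}$ contains a node $z'$ with $\pi_{z'}=1$. Thus $f_{z'}=1/\pi_0$, where $\pi_0$ is an integer. The first $j$ factors of $f_{z'}$ in (2) are those of $f_z$. Therefore

$$0\ge\nu(f_{z'})\ge s_0-Lq_0-L(k-j).$$

Together with (6), this proves (5).

Now put $\omega(g,v)=g_vy_v\theta^{-\nu(g_v)/L}$, and $\omega(b,v)=\theta b_vy_v$ for $b\ne g$. By (5), (3) and (4),

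$$\theta^{-2}f^Ty^{\otimes k}\le\sum_{z\in S}f_z\,y^{\otimes k}_z\,\theta^{\,q(z)-s(z)/L}\le\eta^k.$$

Hence the point $\theta^{-2}\eta^{-k}y^{\otimes k}$ lies in $\mathcal GSTAB(R^k)$. Its value for the weights $g^{\otimes k}$ is $\theta^{-2}(g^Ty/\eta)^k$, and (1) completes the proof. ∎

*Proof of Theorem 3.1.* Take $y$ as in Observation 1. The first sum in (4) is less than 1 for every $\theta>1$. The finitely many numbers $\theta b^Ty$ with $b\neq g$ are less than 1 when $\theta$ is close enough to 1. So (4) holds for some $\theta>1$ and some $\eta<1$. Lemma 3.3 gives the result with $\kappa=\theta^{-2}$ and $\varepsilon=\ln(1/\eta)/\ln|V_R|$. ∎

### 3.3. The geared triangle

A proper geared inequality associated with a facet is facet defining [7]. So Theorem 3.1 applies, with $p=2$, whenever a proper geared inequality comes from a rank facet with odd right-hand side. We work out the smallest case.

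Let $T$ be the gear composition of a triangle $uv_1v_2$ along $v_1v_2$. It consists of $B$ and a node $u$ adjacent to $b_1,d_1,b_2,d_2$. It is claw-free.

**Lemma 3.4.** *The polytope $STAB(T)$ is described by nonnegativity, the clique inequalities, the two 5-wheel inequalities, and the geared inequalities*

$$x(V_T\setminus A)\le2\qquad\text{for }A=\{a,c\},\ \{a,d_i\},\ \{b_i,c\},\quad i=1,2,\tag{7}$$

$$x(V_T)+x_{h_1}+x_{h_2}\le3.\tag{8}$$

*In particular, $T$ is $\mathcal G$-perfect.*

*Proof.* By [8, Theorem 3.1], the stable set polytope of $(H,B,e)$ is described by:

- nonnegativity, clique and lifted 5-wheel inequalities;
- the facets for $H$ that vanish on $v_1,v_2$;
- the results of gear steps applied to the facets for $H$ and $H^e$ that are nonzero on $v_1$ and $v_2$.

The proof in [8] assumes $K_1\ne K_2$. So let $H$ be the triangle with two further nodes $u_1,u_2$, where $u_i$ is adjacent to $u$ and $v_i$. Both $H$ and $H^e$ are perfect. The only maximal clique of either graph that contains $v_1$ and $v_2$ is the triangle $uv_1v_2$ of $H$, and it yields (7) and (8).

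The geared graph has only two 5-wheels. Their lifting coefficients are zero, because the hubs have no further neighbours. Setting $x_{u_1}=x_{u_2}=0$ gives the lemma. ∎

**Theorem 3.5.** *For every $k\ge1$ and $n=9^k$, we have $\rho_{\mathcal G}(T^k)\ge0.9\,n^{0.009}$.*

*Proof.* Let $g$ be (8) divided by 3, and let $p=2$. By Lemma 3.4, the nonzero entries of the facet vectors of $T$ lie in $\{1,\frac12,\frac13,\frac23\}$. So we may take $L=1$.

Let $y$ equal $\frac25$ on $u,h_1,h_2$ and $\frac15$ on the other six nodes. It satisfies the clique inequalities, and it satisfies the 5-wheel inequalities and (7) with equality. Moreover $g^Ty=\frac{16}{15}$. The two hubs together contribute $\frac8{15}$ to this sum, and every node contributes at least $\frac1{15}$. Each facet vector is a normalized facet with some entries set to zero. Hence $b^Ty\le1$ for all $b\in\mathcal F(T)\setminus\{g\}$.

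Take $\theta=\eta=\frac{23}{22}$. The first sum in (4) equals $\frac8{15}\left(1+\frac{22}{23}\right)=\frac{24}{23}<\eta$. By Lemma 3.3,

$$\rho_{\mathcal G}(T^k)\ge\Big(\frac{22}{23}\Big)^2\Big(\frac{352}{345}\Big)^k\ge0.9\cdot1.02^k.$$

Since $9^{0.009}<1.02$, the theorem follows. ∎

## 4. Facets with polynomially bounded coefficients

One might hope to repair $\mathcal G$ by adding other wheels, other gadgets or other compositions. In this section we show that no family of facets whose integer coefficients are bounded by a fixed polynomial avoids a polynomial ratio.

**Definition 4.1.** *For an $n$-node graph $G$ and $C\ge1$, let $P_C(G)$ be the relaxation given by all inequalities that have integer coefficients at most $n^C$ and are facet defining for $G$ or for an induced subgraph of $G$.*

**Theorem 4.2.** *For every $C\ge1$ there are a graph $R$ and a number $\varepsilon>0$ such that $\rho(P_C(R^k))\ge n^\varepsilon$ for all $k\ge1$, where $n=|V_R|^k$.*

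This time we use denominators instead of numerators. We need a facet in which every normalized coefficient has a large denominator.

**Lemma 4.3.** *For every $C\ge 1$ there are a graph $R$ with $m\ge2$ nodes, an integer $D\ge m^{C+2}$, and a facet $g^Tx\le1$ supported by $R$, such that each $g_v$ has denominator $D$ in lowest terms.*

*Proof.* Let $\Pi$ be the set of the first $j$ primes. For each $p\in\Pi$, take a hole $Z_p$ with $2p+3$ nodes and mark an edge $e_p$ of it. Let $Q_p$ consist of the nodes of $Z_p$ that are not on $e_p$. Obtain $R$ from these disjoint holes by joining $Q_p$ completely to $Q_q$ for all $p\ne q$. We show that

$$\sum_{p\in\Pi}\frac{x(Z_p)}p\le1+\sum_{p\in\Pi}\frac1p\tag{9}$$

is facet defining.

A stable set meets at most one of the sets $Q_p$. So, for some $p$, it has at most $p+1$ nodes in $Z_p$ and at most one node in each other hole. Thus (9) is valid. A root is obtained from any maximum stable set of any $Z_p$ by adding one end of $e_q$ for each $q\ne p$.

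Let $\varphi$ vanish on these roots. It takes the same value on all maximum stable sets of $Z_p$. Their incidence vectors span $\mathbb R^{Z_p}$, so $\varphi$ is a constant $\varphi_p$ on $Z_p$. With $\Sigma=\sum_q\varphi_q$, the roots give $p\varphi_p+\Sigma=0$ for every $p$. Hence $\Sigma\,(1+\sum_p1/p)=0$. It follows that $\Sigma=0$ and $\varphi=0$.

Put $N=\prod_{p\in\Pi}p$ and $D=N+\sum_{p\in\Pi}N/p$. After normalization, the coefficient on $Z_p$ is $(N/p)/D$. For each $p\in\Pi$ we have $D\equiv N/p\not\equiv0\pmod p$, so these fractions are in lowest terms. Finally, $D>2^j$, while $m=\sum_p(2p+3)$ is bounded by a polynomial in $j$. It suffices to take $j$ large. ∎

*Proof of Theorem 4.2.* Take $R,D,g$ from Lemma 4.3 and $y$ from Observation 1. For a positive rational $\xi$, define

$$\chi(\xi)=\prod_{\ell\text{ prime},\ \ell\mid D}\ell^{\,\nu_\ell(\xi)}.$$

This function is multiplicative, and $1\le\chi(i)\le i$ for positive integers $i$. Also, $\chi(g_v)=1/D$ for every $v$.

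Put $\omega(b,v)=b_vy_v\,\chi(b_v)^\varepsilon$. For $b=g$, the sum $\sum_v\omega(b,v)$ equals $D^{-\varepsilon}$. For each other $b\in\mathcal F(R)$, it tends to $b^Ty<1$ as $\varepsilon\to0$. So we can fix $\varepsilon>0$ such that all these sums are at most $D^{-\varepsilon}$.

Let $(\pi,\pi_0)$ be one of the inequalities defining $P_C(R^k)$, let $S$ be its support, and put $f=\pi/\pi_0$. By (2), (3) and the multiplicativity of $\chi$,

$$\sum_{z\in S}f_z\,y^{\otimes k}_z\,\chi(f_z)^\varepsilon\le D^{-\varepsilon k}\le n^{-\varepsilon(C+2)}.$$

The number $\pi_0$ is the weight of a stable set, so it is an integer at most $n^{C+1}$. Hence $\chi(f_z)\ge n^{-(C+1)}$ for all $z\in S$, and therefore $f^Ty^{\otimes k}\le n^{-\varepsilon}$.

Thus $n^\varepsilon y^{\otimes k}\in P_C(R^k)$. This point has value $n^\varepsilon$ for the weights $g^{\otimes k}$, and the theorem follows from (1). ∎

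Many known classes of facets are defined by having few distinct coefficients. They are covered as well.

**Corollary 4.4.** *For every fixed $d\ge1$ there are $\varepsilon>0$ and infinitely many graphs with the following property. The facets of induced subgraphs having at most $d$ distinct nonzero coefficients, together with all their sequential liftings, give a relaxation with ratio at least $n^\varepsilon$.*

*Proof.* Let a facet vector take $d'\le d$ nonzero values. Each root gives a linear equation in these values. Its coefficients are nonnegative integers with sum at most $n$, and its right-hand side is 1. The equations determine the values, so some $d'$ of them form a nonsingular system. Its determinant has absolute value at most $n^d$.

By Cramer's rule, the facet has an integral form with right-hand side at most $n^d$. Sequential lifting preserves integrality and the right-hand side, and no coefficient exceeds the right-hand side. Apply Theorem 4.2 with $C=d$. ∎

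## 5. Graphs without large induced stars

The family $\mathcal G$ was designed for claw-free graphs, so it is natural to exclude a larger star instead of the claw. The ratio is then bounded. It nevertheless grows at least linearly with the stability number, whereas the bound in Proposition 2.1 is logarithmic.

**Theorem 5.1.** *Let $r\ge2$.*

*i) If $G$ has no induced $K_{1,r+1}$, then $\rho_{\mathcal G}(G)\le2^{r+1}-r-2$.*

*ii) The supremum of $\rho_{\mathcal G}(G)$ over the graphs with $\alpha(G)=r$ is at least $r-1$.*

*Proof.* i) Let $x\in\mathcal GSTAB(G)$. Lifting coefficients are nonnegative, so $x(S)\le\alpha(S)$ whenever $G[S]$ supports a rank facet. Put $m_j=2^{j+1}-j-2$, so that $m_0=0$ and $m_j=j+2m_{j-1}$. We prove by induction on $j$ that $x(U)\le m_j$ whenever $\alpha(U)\le j$.

Let $j\ge1$ and start with $U_0=U$. Suppose that some nonzero $\varphi\in\mathbb R^{U_i}$ vanishes on all stable sets of size $j$ in $U_i$. Colour red the nodes where $\varphi$ is positive, colour blue those where it is negative, and let $U_{i+1}$ be the rest. The process stops at a set $U^*$ that is empty or supports the facet $x(U^*)\le j$.

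No stable set of size $j$ is monochromatic. Indeed, consider the first stage $i$ at which one of its nodes is coloured. The set lies in $U_i$ and its $\varphi$-sum is zero, so it receives both colours. Each colour class thus has stability number at most $j-1$, and $x(U)\le j+2m_{j-1}=m_j$.

In particular, $x(N[v])\le m_r$ for every node $v$. Given $w$, repeatedly select a heaviest remaining node $v$ and delete $N[v]$. The nodes deleted at that step contribute at most $m_rw_v$ to $w^Tx$. The selected nodes form a stable set, so $w^Tx\le m_r\,\alpha(G,w)$.

ii) Fix $0<\delta<1$. We use a theorem of Erdős and Rogers [6], stated for the complementary graph. For each $j\ge2$ there is a graph $G_j$ with stability number $j$, on $n_j$ nodes say, in which every set of at least $\delta n_j$ nodes contains a stable set of size $j$.

Let $G$ be the complete join of $G_2,\dots,G_r$, so that $\alpha(G)=r$. On $G_j$ put $x_v=j/n_j$ and $w_v=1/j$. Then $\alpha(G,w)=1$ and $w^Tx=r-1$.

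Let $(\pi,\pi_0)\in\mathcal G$, and let $S_j$ be the part of its support in $G_j$. Each nonempty $S_j$ is a module of the supporting graph. A root in that graph which meets $S_j$ lies inside $S_j$, so $\alpha(S_j,\pi)=\pi_0$. If two different indices satisfied $\alpha(S_j)=j$, then Lemma 3.2 iii) would make both equal to $\pi_0$. Hence $|S_j|<\delta n_j$ for all indices but at most one.

All coefficients are at most $\pi_0$, so an index with $|S_j|<\delta n_j$ contributes at most $\delta j\pi_0$ to $\pi^Tx$. For the remaining index, all but fewer than $\delta n_j$ nodes of $G_j$ can be partitioned into stable sets of size $j$. So that index contributes at most $(1+\delta j)\pi_0$.

Altogether, $\pi^Tx\le(1+\delta r^2)\pi_0$. Therefore $\rho_{\mathcal G}(G)\ge(r-1)/(1+\delta r^2)$, and we let $\delta$ tend to 0. ∎

The two bounds in Theorem 5.1 are far apart. All the lower bounds proved in this paper are polynomial in the stability number, and we expect this to be the true behaviour.

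**Conjecture 5.1.** *There is a constant $K$ such that $\rho_{\mathcal G}(G)\le\alpha(G)^K$ for every graph $G$.*
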